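# Actuator and sensor allocation for single module identifiability: saving the last instrument is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Cheng and Van den Hof make a module of a linear dynamic network identifiable by placing actuators and sensors on a disconnecting set. This work determines how far that allocation can be improved. We assume that all modules are unknown and of unrestricted order, that every vertex can be instrumented, and that no noise structure is known. For a single module, the allocation exceeds the minimum number of instruments by at most one, even when competing instruments may act on arbitrary known combinations of vertices. The main result is that, for generic identifiability with instruments at single vertices, deciding whether this last instrument can be saved is NP-hard. Disconnecting sets thus give the best additive guarantee available in polynomial time, unless P = NP. For every fixed pattern of several target modules, we also determine the best polynomial-time approximation ratio, up to an additive constant and assuming P ≠ NP. For $p$ modules with a common output it is $2p/(p+1)$, and the disconnecting-set allocation attains it.

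## I. Introduction

A dynamic network describes an interconnected system by a directed graph whose vertices are signals and whose edges carry transfer functions, called modules [2]. Often only one module has to be estimated. Since each actuator and each sensor has a cost, one would like to identify that module with as few instruments as possible.

Graphical identifiability conditions are known when all vertices are excited [4] or all are measured [5]. Under partial excitation and measurement, one can instrument the neighbors of the target module [6], [7]. Shi, Cheng and Van den Hof [1] replace these neighbors by a disconnecting set, which blocks parallel paths and loops as in [3]. Their allocations [1, Table II] are computed from minimum cuts. However, a minimum cut need not give a minimum allocation, because the underlying identifiability conditions are only sufficient.

Other work on allocation does not settle this issue. The covering procedures of [8], [9] concern identifiability of a full network. The optimal selection of observations in [10] concerns a prescribed prediction error method and involves no actuators.

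In this paper, the allocations of [1] are compared with *all* allocations that make the target generically identifiable, whatever method recovers it. We work in the setting stated in the abstract and formalized in Section II.

Section III gives lower bounds on the numbers of actuators and sensors. For one module and instruments at single vertices, these bounds can also be deduced from the necessary conditions in [1], [4], [5]. We prove them for arbitrary known input and output matrices. Section IV concludes that the allocation of [1] wastes at most one instrument, and none if the input or the output of the module lies on no cycle.

The main result, also in Section IV, is that deciding whether this instrument can be saved is NP-hard. Its proof has to separate allocations that all satisfy the lower bounds with equality. Local identifiability would not certify the positive instances, since it does not imply generic identifiability [11]. We therefore give an explicit identification formula for the positive instances, and an explicit indistinguishable model for every candidate allocation in the negative ones.

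Section V treats several target modules. The longer proofs are given in the appendix.

## II. Preliminaries and problem formulation

### A. Dynamic networks

Consider a directed graph without self-loops on a set $\mathcal V$ of $L$ vertices, and the model
$$w=G(q)w+Rr+v,$$
where $q^{-1}$ is the delay operator, $r$ is a known excitation, $v$ is noise, and $Cw$ is measured. The entry $G_{ba}$ is the module on the edge $a\to b$. Put $T=(I-G)^{-1}$.

We call $G$ *admissible* if:

- its entries are nonzero, proper, stable rational functions on the edges and zero elsewhere;
- $T$ is stable;
- all principal minors of $I-G(\infty)$ are nonzero.

An *allocation* is a pair $(\mathcal X,\mathcal C)$ of excited and measured vertex sets, and its *cost* is $|\mathcal X|+|\mathcal C|$. In this case $R$ and $C$ select vertices, and $CTR$ is the submatrix $T_{\mathcal C\mathcal X}$. We speak of *generalized instruments* when $R$ and $C$ are arbitrary known rational matrices that do not depend on $G$. Each column of $R$ then counts as one actuator, and each row of $C$ as one sensor.

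### B. Model sets and identifiability

**Assumption 1.** The model set contains all admissible $G$, and the spectrum of $v$ is unrestricted.

Thus no module is known and no order is prescribed. The output spectrum does not constrain $G$, since a competitor $G'$ can use the noise $(I-G')Tv$.

A property holds for *generic* $G$ if it holds for all admissible $G$ outside the zero set of some nonzero polynomial in the modules with coefficients in $\mathbb R(q)$. Finitely many generic properties can always be met together: take $G_{ba}=\theta_{ba}q^{-1}$ with suitable small real $\theta_{ba}$.

**Definition 1.** Instruments $(R,C)$ are *valid* for a set of target modules if, for generic $G$, every admissible $G'$ with $CT'R=CTR$ agrees with $G$ on the targets.

This is generic identifiability with an unrestricted competitor, as in [4, Definition 1]. If the implication holds for every admissible $G$, the targets are *globally* identifiable.

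### C. Problem formulation

Given a graph and the targets, let $\mathrm{OPT}$ be the minimum cost of a valid allocation. We ask how close the allocations of [1] are to $\mathrm{OPT}$, and whether an efficient algorithm can come closer. Assumption 1 is in force throughout.

### D. Notations and definitions

The in-neighbors and out-neighbors of $a$ form the sets $\mathcal N_a^-$ and $\mathcal N_a^+$. A single vertex counts as a path. A *response* is a vector in the column space $\mathcal W$ of $TR$ over $\mathbb R(q)$.

Let $b_{\mathcal A\to\mathcal B}$ be the maximum number of vertex disjoint paths from $\mathcal A$ to $\mathcal B$. By Menger's theorem, it is also the minimum size of a set that meets all such paths. For generic $G$ we have [4], [12]
$$\operatorname{rank}T_{\mathcal B\mathcal A}=b_{\mathcal A\to\mathcal B}.\tag{1}$$
Ranks at generic $G$ equal the ranks obtained by treating the modules as indeterminates over $\mathbb R(q)$.

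The *dual* of a statement is obtained by transposition, which reverses all edges and exchanges actuators with sensors.

## III. Necessary numbers of actuators and sensors

We use two ways of constructing indistinguishable models. The first is the standard row perturbation [4], [5]. The second feeds a common signal into a direction that the sensors cannot see, and is related to the network transformations in [13].

**Lemma 1.** Let $G$ be admissible. Under either condition below, there is an admissible $G'$ with $CT'R=CTR$ and $G'_{ji}\ne G_{ji}$.

(a) A row vector $\delta$ supported on $\mathcal N_j^-$ satisfies $\delta TR=0$ and $\delta_i\neq0$.

(b) There are a vector $\mu$ with $CT\mu=0$ and $\mu_j\ne0$, and a linear functional $\xi$ on $\mathcal W$, with the following property. For each $b$ with $\mu_b\neq0$, some row vector $\delta^b$ supported on $\mathcal N_b^-$ satisfies $\delta^bw=\xi(w)$ for all $w\in\mathcal W$. Moreover, $\delta^j_i\ne0$.

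The next lemma takes the place of path counting for generalized instruments.

**Lemma 2.** Let $\mathcal U\subseteq\mathcal V$. Suppose that, for generic $G$, the row $T_{i\cdot}R$ is outside the row space of $T_{\mathcal U\cdot}R$. Then, for generic $G$ and every $b\in\mathcal N_i^+$, the column $T_{\mathcal Ub}$ lies in the column space of $T_{\mathcal U\cdot}R$.

For $\mathcal I\subseteq\mathcal N_j^-$, define
$$\kappa^-(\mathcal I,j)=|\mathcal I|+\min|\mathcal D|,\tag{2}$$
where $\mathcal D\subseteq\mathcal V\setminus\mathcal I$ must meet every path from $\mathcal I$ to $\mathcal N_j^-\setminus\mathcal I$. The set $\mathcal D$ may contain $j$. For $\mathcal J\subseteq\mathcal N_i^+$, define $\kappa^+(i,\mathcal J)$ dually.

**Theorem 1.** If generalized instruments $(R,C)$ are valid for the modules from $\mathcal I$ to $j$, then generically
$$\operatorname{rank}\,T_{\mathcal N_j^-\cdot}R\ \ge\ \kappa^-(\mathcal I,j).$$
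Hence at least $\kappa^-(\mathcal I,j)$ actuators are needed. Dually, the modules from $i$ to $\mathcal J$ need at least $\kappa^+(i,\mathcal J)$ sensors.

*Proof.* Put $\mathcal U=\mathcal N_j^-\setminus\mathcal I$ and $\mathcal O=\bigcup_{i\in\mathcal I}\mathcal N_i^+$. By Lemma 1(a), each row $T_{i\cdot}R$ with $i\in\mathcal I$ is outside the span of the other rows of $T_{\mathcal N_j^-\cdot}R$. Lemma 2 and (1) give
$$\operatorname{rank}T_{\mathcal N_j^-\cdot}R=|\mathcal I|+\operatorname{rank}T_{\mathcal U\cdot}R\ \ge\ |\mathcal I|+b_{\mathcal O\to\mathcal U}.$$
Let $\mathcal D$ be a minimum set meeting all paths from $\mathcal O$ to $\mathcal U$. Every path from $\mathcal I$ to $\mathcal U$ meets $\mathcal D$ after its last visit to $\mathcal I$. Thus $\mathcal D\setminus\mathcal I$ is feasible in (2). ∎

## IV. Allocation for a single module

### A. Optimality up to one instrument

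The following allocation is Case 1 of [1, Table II], including its extension to several inputs. Its dual is Case 2. A short proof is included for completeness.

**Lemma 3** ([1])**.** Let $\mathcal D$ be feasible in (2) and put $\mathcal S=\mathcal I\cup\mathcal D$. Exciting $\mathcal S$ and measuring $\mathcal S\cup\{j\}$ makes the modules from $\mathcal I$ to $j$ globally identifiable.

*Proof.* The condition on principal minors makes $T_{\mathcal S\mathcal S}$ invertible. For $i\in\mathcal I$, take the excitation $r=T_{\mathcal S\mathcal S}^{-1}e_i$, extended by zero outside $\mathcal S$. Its response has $w_i=1$. It vanishes on $\mathcal S\setminus\{i\}$ and at every vertex that cannot be reached from $i$ while avoiding that set. In particular, it vanishes on $\mathcal N_j^-\setminus\{i\}$. Therefore $G_{ji}=w_j-r_j$, and both terms are determined by the data. ∎

Now fix a single target $G_{ji}$, and write $\kappa^-=\kappa^-(\{i\},j)$ and $\kappa^+=\kappa^+(i,\{j\})$. Let $k$ be the maximum number of internally disjoint paths from $i$ to $j$ other than the target edge. A pair $(\alpha,\beta)$ is *achievable* if some valid allocation has at most $\alpha$ actuators and at most $\beta$ sensors.

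**Theorem 2.** Both $\kappa^-$ and $\kappa^+$ belong to $\{k+1,k+2\}$, and the following statements hold.

1. Every achievable pair satisfies $\alpha\ge\kappa^-$ and $\beta\ge\kappa^+$. These bounds also hold for generalized instruments.
2. Every integer pair satisfying these bounds, except possibly $(k+1,k+1)$, is achieved by Lemma 3 or its dual.
3. If $i$ or $j$ lies on no cycle, then $(\kappa^-,\kappa^+)$ is always achievable.

Consequently, minimum cuts give an allocation of cost at most $\mathrm{OPT}+1$, and of cost $\mathrm{OPT}$ in the situation of statement 3.

*Proof.* A feasible set in (2) contains an internal vertex of each of the $k$ paths, so $\kappa^-\ge k+1$. By Menger's theorem, some set $\mathcal D_0$ of $k$ internal vertices meets all paths from $i$ to $j$ other than the edge. Then $\mathcal D_0\cup\{j\}$ is feasible in (2). Hence $\kappa^-\le k+2$, and Lemma 3 achieves $(k+2,k+2)$. The bounds on $\kappa^+$ are dual.

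Statement 1 is Theorem 1. If $\kappa^-=k+1$, Lemma 3 achieves $(k+1,k+2)$. If $\kappa^+=k+1$, its dual achieves $(k+2,k+1)$. This proves statement 2.

For statement 3, only the case $\kappa^-=\kappa^+=k+1$ remains. Suppose that $i$ lies on no cycle, the other case being dual. A minimum set $\mathcal D$ in (2) consists of one vertex from each of the $k$ paths, so all its vertices are reachable from $i$. Thus $T_{ii}=1$ and $T_{i\mathcal D}=0$ for every $G$, and the sensor at $i$ can be dropped from Lemma 3. This is Case 3 of [1, Table II]. ∎

All allocations in this proof give global identifiability, so Theorem 2 holds for that notion as well.

### B. Saving the last instrument

The exceptional pair is sometimes achievable even though no allocation in [1, Table II] achieves it.

**Example 1.** Take the edges $i\to j$, $i\to a$, $a\to j$ and $j\to i$. Here $k=1$ and $\kappa^-=\kappa^+=2$. Each of the four cases of [1, Table II] uses at least five instruments. Instead, excite $\{i,a\}$, measure $\{a,j\}$, and put $K=T_{\mathcal C\mathcal X}^{-1}$. Then
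$$K_{ia}=-\frac{G_{ja}}{G_{ji}},\qquad K_{aj}=-\frac{G_{ai}}{G_{ji}},\qquad K_{aa}=1+\frac{G_{ai}G_{ja}}{G_{ji}}.$$
Thus $G_{ji}=(K_{aa}-1)/(K_{ia}K_{aj})$, and four instruments suffice.

The example uses the *absence* of the edges $j\to a$ and $a\to i$. Longer chains of absent edges give longer formulas, and whether a link of the chain is usable can depend on where the actuators are. This leads to the main result.

**Theorem 3.** Given a graph and a single target with $\kappa^-=\kappa^+=k+1$, it is NP-hard to decide whether $\mathrm{OPT}=2k+2$ or $\mathrm{OPT}=2k+3$. Hence, unless P = NP, no polynomial-time algorithm always returns a valid allocation of minimum cost.

We reduce from 3-SAT. Start with a formula in which no clause contains opposite literals, and let $\varphi$ be the conjunction of two copies of it on disjoint variables. Number the clauses of $\varphi$ by $t=1,\dots,m$. The network is built as follows.

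**Vertices.** Besides $i$ and $j$, each clause $t$ has two vertices $a_t,c_t$. Each occurrence $\ell$ of a literal has two vertices $d_\ell,d'_\ell$ and an *auxiliary* vertex $h_\ell$. Let $\mathcal B_t$ contain the vertices $d_\ell,d'_\ell$ of all occurrences in clause $t$. The non-auxiliary vertices form the *core* $\mathcal S$, which we order as
$$j=c_0,\quad a_1,\mathcal B_1,c_1,\quad\dots,\quad a_m,\mathcal B_m,c_m,\quad a_{m+1}=i.\tag{3}$$

**Core edges.** All edges between distinct core vertices are present, in both directions, except

- $c_{t-1}\to a_t$, for $1\le t\le m+1$;
- $a_t\to b$ and $c_t\to b$, for $1\le t\le m$ and $b\in\mathcal B_t$.

**Auxiliary edges.** If $\ell$ belongs to clause $t$, then $h_\ell$ has the in-neighbors $a_t$ and $c_t$. Its out-neighbors are $d_\ell,d'_\ell$, together with $d_{\ell'},d'_{\ell'}$ for every occurrence $\ell'$ of the opposite literal.

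Since $\mathcal N_i^+=\mathcal S\setminus\{i\}$ and $\mathcal N_j^-=\mathcal S\setminus\{j\}$, we have $k=|\mathcal S|-2$ and $\kappa^-=\kappa^+=k+1$. Theorem 3 therefore follows from Theorem 2 and the next two propositions.

**Proposition 1.** If $\varphi$ is satisfiable, then $(k+1,k+1)$ is achievable.

**Proposition 2.** If $\varphi$ is unsatisfiable, then $(k+1,k+1)$ is not achievable.

**Remark 1.** The network has at most $11m+2$ vertices. The exponential time hypothesis excludes $2^{o(m)}$-time algorithms for 3-SAT with $m$ clauses [14]. Under that hypothesis, $\mathrm{OPT}$ cannot be computed in time $2^{o(L)}$ either.

## V. Allocation for multiple modules

With several targets, one instrument can serve the parallel paths of different modules, and the possible saving becomes a constant factor. Let $\mathcal F$ be the nonempty set of target edges. Call their tails *inputs* and their heads *outputs*; a vertex may have both roles. Define
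$$\rho(\mathcal F)=2\min\Big\{\max\Big(\sum_i y_i,\sum_j z_j\Big):\ y,z\ge0,\ \ y_i+z_j\ge1\ \text{ for all }(i\to j)\in\mathcal F\Big\},\tag{4}$$
where $y$ is indexed by the inputs and $z$ by the outputs. Table I lists some values.

**Table I.** Values of $\rho$.

| Target pattern | $\rho(\mathcal F)$ |
|---|---|
| One module | $1$ |
| $p$ modules with a common output or a common input | $2p/(p+1)$ |
| All modules from $p$ inputs to $p'$ outputs | $2pp'/(p+p')$ |
| $p$ modules with distinct inputs and distinct outputs | $p$ |

**Theorem 4.**

1. A union of allocations from Lemma 3 and its dual, computable in polynomial time, is valid and has cost at most $\rho(\mathcal F)(\mathrm{OPT}+1)$. For $p$ modules with a common output, Lemma 3 with a minimum $\mathcal D$ alone has cost at most $\frac{2p}{p+1}\mathrm{OPT}+2$.
2. Fix a pattern $\mathcal F$ and constants $0<\varepsilon<\rho(\mathcal F)$ and $c\ge0$. Unless P = NP, no polynomial-time algorithm returns a valid allocation of cost at most $(\rho(\mathcal F)-\varepsilon)\mathrm{OPT}+c$ on all networks with this target pattern.

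In particular, the extension to subsystems with a common output or input proposed in [1] already has the best approximation ratio, for every number of modules, unless P = NP.

## VI. Conclusion

For networks whose modules are all unknown, the disconnecting-set allocation for a single module can be improved by at most one instrument. Recognizing when this is possible under generic identifiability is NP-hard. For several modules, disconnecting sets attain the optimal polynomial-time ratio (4), up to an additive constant and unless P = NP. These statements do not cover known modules, prescribed orders or structured noise, each of which supplies additional information. We have not determined whether Theorem 3 also holds for global identifiability.

## Appendix

### Proof of Lemma 1

Finitely many rational functions can be multiplied by a common nonzero rational function so that they become stable, strictly proper and arbitrarily small in $H_\infty$ norm. By the small-gain theorem, a sufficiently small perturbation of this kind, supported on the edges, preserves admissibility.

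(a) Scale $\delta$ in this way and put $G'=G+e_j\delta$. Then $(I-G')TR=R$, so $T'R=TR$.

(b) Scale $\mu$ so that it is proper and stable, and put $z=T\mu$. Next, scale $\xi$ and all $\delta^b$ by a common factor as above. For each $b$ with $\mu_b\ne0$, define
$$G'_{b\cdot}=G_{b\cdot}+\frac{\mu_b}{1+\delta^bz}\,\delta^b,$$
and leave the other rows unchanged. For a small enough factor, $G'$ is admissible, and $G'_{ji}\ne G_{ji}$.

Given $w=TRr$, put $w'=w+\xi(w)z$. Since $\delta^bw'=\xi(w)(1+\delta^bz)$, we have $(G'-G)w'=\xi(w)\mu$. Also, $(I-G)w'=Rr+\xi(w)\mu$. Subtracting gives $(I-G')w'=Rr$. Finally, $Cw'=Cw$ because $Cz=0$. ∎

### Proof of Lemma 2

Treat the modules as indeterminates and put $A=T_{\mathcal U\cdot}R$. The substitution $G_{bi}\mapsto G_{bi}+1$ is a field automorphism that fixes $R$, so it preserves ranks. By the Sherman–Morrison formula, it sends $A$ to
$$A'=A+\frac{T_{\mathcal Ub}\,T_{i\cdot}R}{1-T_{ib}}.$$
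By assumption, some vector $u$ satisfies $Au=0$ and $T_{i\cdot}Ru\neq0$. Evaluating $A'u$ shows that the column space of $A'$ contains $T_{\mathcal Ub}$. It therefore also contains the column space of $A$. The two spaces have equal dimension, so they coincide. ∎

### Proof of Proposition 1

Fix a satisfying assignment and select one true occurrence in each clause $t$. Denote its three vertices by $d_t,d'_t,h_t$. Take
$$\mathcal C=\mathcal S\setminus\{i\},\qquad \mathcal X=\big(\mathcal S\setminus\{j,d_1,\dots,d_m\}\big)\cup\{h_1,\dots,h_m\}.$$
Both sets have $k+1$ elements. The edges $i\to j$ and $h_t\to d_t$, together with trivial paths, link $\mathcal X$ onto $\mathcal C$. By (1), $T_{\mathcal C\mathcal X}$ is generically invertible.

Consider any admissible $G$ for which $K=T_{\mathcal C\mathcal X}^{-1}$ exists. For $c\in\mathcal C$, the response $w^c=T_{\cdot\mathcal X}K_{\cdot c}$ equals $1$ at $c$ and $0$ on the rest of $\mathcal C$. Put $\eta_c=w_i^c$. Entry $u$ of $(I-G)w^c$ equals $K_{uc}$ if $u\in\mathcal X$, and $0$ otherwise. We evaluate this equation at several vertices.

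At $j$, it gives
$$\eta_j=1/G_{ji},\qquad \eta_c=-G_{jc}/G_{ji}\ne0\quad(c\ne j).\tag{5}$$
At $i$ and at $a_t$ with $1\le t\le m$, the absent edges $c_m\to i$ and $c_{t-1}\to a_t$ give
$$K_{ic_m}=\eta_{c_m},\qquad K_{a_tc_{t-1}}=-G_{a_ti}\,\eta_{c_{t-1}},\qquad K_{a_ta_t}-1=-G_{a_ti}\,\eta_{a_t}.\tag{6}$$

Now let $c\in\{a_t,c_t\}$. An auxiliary in-neighbor of $d_t$ or $d'_t$ other than $h_t$ represents a false literal in another clause. It is unexcited and $w^c$ vanishes on its two in-neighbors, so $w^c$ vanishes there too. Since $c$ has no edge to $d_t$ or $d'_t$, the equations at these two vertices are
$$0=G_{d_ti}\,\eta_c+G_{d_th_t}w^c_{h_t},\qquad K_{d'_tc}=-G_{d'_ti}\,\eta_c-G_{d'_th_t}w^c_{h_t}.$$
Eliminating $w^c_{h_t}$ yields
$$K_{d'_tc}=\gamma_t\eta_c,\qquad \gamma_t=\frac{G_{d'_th_t}G_{d_ti}}{G_{d_th_t}}-G_{d'_ti}.\tag{7}$$

Whenever its denominators are nonzero, the following product telescopes by (5)–(7):
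$$\frac1{G_{ji}}=K_{ic_m}\prod_{t=1}^m\left(\frac{K_{a_tc_{t-1}}}{K_{a_ta_t}-1}\cdot\frac{K_{d'_ta_t}}{K_{d'_tc_t}}\right).\tag{8}$$
For generic $G$, all $\gamma_t$ are nonzero, and hence so are the denominators. An admissible competitor with the same data has the same $K$. It therefore satisfies (8) as well and has the same target module. ∎

### Proof of Proposition 2

Suppose that $(\mathcal X,\mathcal C)$ is valid and $|\mathcal X|,|\mathcal C|\le k+1$. We show that Lemma 1(b) applies for generic $G$, which is a contradiction.

**Step 1: the actuators define a matching.** By Theorem 1 and (1), $|\mathcal X|=k+1$, and there are disjoint paths from $\mathcal X$ onto $\mathcal S\setminus\{j\}$. Every out-neighbor of an auxiliary vertex is an endpoint of one of these paths. Hence the path starting at an excited auxiliary vertex $h$ is a single edge $h\to f(h)$.

The map $f$ is injective, and its values are unexcited vertices of $\bigcup_t\mathcal B_t$. Since $|\mathcal S|=|\mathcal X|+1$, exactly one unexcited core vertex lies outside the image of $f$. Call it $s$.

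**Step 2: choice of a clause.** Call an occurrence $\ell$ in clause $t$ *good* if $h_\ell\in\mathcal X$ and $f(h)\in\mathcal B_t$ for every excited auxiliary in-neighbor $h$ of $d_\ell$.

Opposite occurrences $\ell,\ell'$ cannot both be good. They belong to different clauses, while $h_\ell$ is an in-neighbor of both $d_\ell$ and $d_{\ell'}$. Thus some truth assignment makes all good occurrences true.

Each of the two copies in $\varphi$ is unsatisfiable, so each has a clause without a good occurrence. Of these two clauses, choose one, $t$, with $s\notin\mathcal B_t$. Put $\mathcal S_t=\mathcal S\setminus\{a_t,c_t\}$, a set of $k$ vertices.

**Step 3: coordinates on the response space.** We claim that each $b\in\mathcal B_t$ has an auxiliary in-neighbor $h(b)$ such that $\mathcal X$ links onto $\mathcal S_t\cup\{h(b)\}$ by disjoint paths.

Let $x=c_t$ if $s\neq c_t$, and $x=a_t$ otherwise. Then $x\in\mathcal X$. Take the following paths:

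- the trivial paths at the vertices of $\mathcal X\cap\mathcal S_t$;
- all edges $h\to f(h)$;
- if $s\notin\{a_t,c_t\}$, the edge $a_t\to s$, which exists because $s\notin\mathcal B_t$.

They are disjoint and link $\mathcal X\setminus\{x\}$ onto $\mathcal S_t$.

Let $b\in\{d_\ell,d'_\ell\}$, and note that these two vertices have the same auxiliary in-neighbors. If $h_\ell\notin\mathcal X$, add the path $x\to h_\ell$ and set $h(b)=h_\ell$. Otherwise, since $\ell$ is not good, $b$ has an excited auxiliary in-neighbor $h$ with $f(h)\notin\mathcal B_t$. Then the edge $x\to f(h)$ exists. Replace $h\to f(h)$ by this edge and the trivial path at $h$, and set $h(b)=h$. This proves the claim.

By (1), for generic $G$ the entries indexed by $\mathcal S_t\cup\{h(b)\}$ are coordinates on the $(k+1)$-dimensional space $\mathcal W$. All these vertices, except $b$ itself, are in-neighbors of $b$.

**Step 4: two linear relations.** For generic $G$, there is a relation
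$$\sum_{u\in\mathcal S}\lambda_uw_u=0\quad\text{for all }w\in\mathcal W,\qquad\lambda_i\ne0.\tag{9}$$
Otherwise $T_{i\mathcal X}$ is outside the row space of $T_{\mathcal U\mathcal X}$, where $\mathcal U=\mathcal S\setminus\{i\}=\mathcal N_i^+$. Lemma 2 then gives $\operatorname{rank}T_{\mathcal U\mathcal X}\ge\operatorname{rank}T_{\mathcal U\mathcal U}=k+1$. Thus $T_{\mathcal S\mathcal X}$ would have rank $k+2$, although it has only $k+1$ columns.

Dually, since $\mathcal N_j^-=\mathcal S\setminus\{j\}$ and $|\mathcal C|\le k+1$, there is a vector $\mu$ supported on $\mathcal S$ with $CT\mu=0$ and $\mu_j\ne0$.

**Step 5: a signal available at every core vertex.** Let $\mathcal A$ consist of the vertices preceding $c_t$ in (3). Then $j\in\mathcal A$, $i\notin\mathcal A$ and $\mathcal B_t\subseteq\mathcal A$. The only absent edges between $\mathcal A$ and $\mathcal S\setminus\mathcal A$, in either direction, are those from $c_t$ to $\mathcal B_t$. By (9), the functional
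$$\xi_0(w)=\sum_{u\in\mathcal A}\lambda_uw_u=-\sum_{u\in\mathcal S\setminus\mathcal A}\lambda_uw_u\tag{10}$$
has two expressions on $\mathcal W$. For each $b\in\mathcal B_t$, expand $\xi_0$ in the coordinates $\mathcal S_t\cup\{h(b)\}$, and let $\theta_b$ be the coefficient of $w_b$. Define
$$\xi(w)=\xi_0(w)-\sum_{b\in\mathcal B_t}\theta_bw_b.$$

Every $b\in\mathcal S$ can form $\xi$ from its in-neighbors:

- If $b\in\mathcal B_t$, use the coordinates $\mathcal S_t\cup\{h(b)\}$. The coefficient of $w_b$ in $\xi$ is zero.
- If $b\notin\mathcal A$, use the first expression in (10). Then $\xi$ involves only $\mathcal A\subseteq\mathcal N_b^-$.
- If $b\in\mathcal A\setminus\mathcal B_t$, use the second expression. Then $\xi$ involves only $(\mathcal S\setminus\mathcal A)\cup\mathcal B_t\subseteq\mathcal N_b^-$.

The vertex $j$ falls under the last case, where the coefficient of $w_i$ is $-\lambda_i\ne0$. All hypotheses of Lemma 1(b) hold. ∎

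### Proof of Theorem 4, statement 1

Let an optimal allocation have $\alpha$ actuators and $\beta$ sensors. By Theorem 1, Lemma 3 with a minimum $\mathcal D$ identifies all targets entering a given output at cost at most $2\alpha+1$. Its dual identifies all targets leaving a given input at cost at most $2\beta+1$.

Regard $\mathcal F$ as a bipartite graph of inputs and outputs. Weight each vertex by the cost of its allocation, compute a minimum-weight vertex cover, and take the union of the corresponding allocations. The vertex cover linear program of a bipartite graph has an integral optimum, which can be found in polynomial time. With $y,z$ optimal in (4), the cost is therefore at most
$$(2\beta+1)\sum_iy_i+(2\alpha+1)\sum_jz_j\le\rho(\mathcal F)(\alpha+\beta+1).$$

Now let the targets run from $\mathcal I$ to $j$, with $|\mathcal I|=p$. For each $i\in\mathcal I$, Theorem 1 gives a set $\mathcal D_i\not\ni j$ of size at most $\beta-1$ that meets all paths from $\mathcal N_i^+\setminus\{j\}$ to $j$.

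The set $\{j\}\cup\bigcup_i(\mathcal D_i\setminus\mathcal I)$ is feasible in (2). Indeed, take a path from $\mathcal I$ to $\mathcal N_j^-\setminus\mathcal I$ that avoids $j$, and let $i$ be its last vertex in $\mathcal I$. The part after $i$, extended to $j$, meets $\mathcal D_i\setminus\mathcal I$.

Thus $\kappa=\kappa^-(\mathcal I,j)$ satisfies both $\kappa\le p\beta+1$ and $\kappa\le\alpha$. It follows that $(p+1)\kappa\le p\,\mathrm{OPT}+1$, and the cost is at most $2\kappa+1\le\frac{2p}{p+1}\mathrm{OPT}+2$. ∎

### Proof of Theorem 4, statement 2

We use the label cover theorem [15], [16] in its regular form [17, Section 16.4]. An instance is a regular bipartite graph with $\nu$ vertices and $m$ edges, where each edge has a nonempty set of accepted pairs of symbols. For every $\eta>0$, there is a fixed alphabet for which it is NP-hard to distinguish these cases:

- YES: some assignment of symbols to vertices satisfies all edges.
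- NO: every assignment satisfies at most $\eta m$ edges.

A *label* is a vertex–symbol pair. A set of labels *covers* an edge if it contains both labels of one of its accepted pairs. We need the following standard consequence (cf. [18]). For $\eta=1/(32Q^5)$,
$$\text{in the NO case, a set of at most }Q\nu\text{ labels covers at most }m/Q\text{ edges.}\tag{11}$$
Indeed, by regularity, the vertices with more than $4Q^2$ chosen labels touch at most $m/(2Q)$ edges. Picking one chosen label per vertex at random satisfies each remaining covered edge with probability at least $1/(16Q^4)$. There are thus at most $16Q^4\eta m=m/(2Q)$ such edges.

**Construction.** By linear programming duality in (4) and clearing denominators, there are integers $x_e\ge0$ for $e\in\mathcal F$, and $\alpha,\beta\ge1$, with the following properties. The $x_e$ sum to at most $\alpha$ at each output and to at most $\beta$ at each input, and
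$$\rho(\mathcal F)=\frac{2H}{\alpha+\beta},\qquad H=\sum_ex_e.$$
List $x_e$ copies of each target $e$, and number all copies $\omega=0,\dots,H-1$. Choose $a(\omega)\in\{1,\dots,\alpha\}$ distinct among copies with the same output. Choose $s(\omega)\in\{1,\dots,\beta\}$ distinct among copies with the same input.

Fix a large integer $Q\ge H$. Repeat every edge of the label cover instance $Q\nu$ times, and index the resulting $N=Q\nu m$ constraints by $n\in\mathbb Z_N$. Starting from $\mathcal F$, add the following vertices and edges.

- For each $n$ and each accepted pair $\pi$ of constraint $n$, add sources $u_{a,n,\pi}$ for $1\le a\le\alpha$ and sinks $v_{s,n,\pi}$ for $1\le s\le\beta$.
- For each copy $\omega$ of a target $i\to j$ and each $n$, add a path $i\to d_{\omega,n}\to j$. Add edges to $d_{\omega,n}$ from all $u_{a(\omega),n,\pi}$, and from $d_{\omega,n}$ to all $v_{s(\omega),n+\omega,\pi}$.
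- For each label $\sigma$, add two groups of $Hm$ *label vertices*. Each vertex of the first group has edges from all inputs and to all $v_{s,n,\pi}$ with $\sigma\in\pi$. Each vertex of the second group has edges from all $u_{a,n,\pi}$ with $\sigma\in\pi$ and to all outputs.

The network has polynomial size. Let $\tau$ be the number of endpoints of targets.

**The YES case.** Fix a satisfying assignment. Let $\mathcal S$ contain the target endpoints and all label vertices of its $\nu$ labels. Excite and measure $\mathcal S$. In addition, excite the sources and measure the sinks whose pair $\pi$ is the one used by the assignment. Since $N\ge Q$, the cost is at most
$$\Big(\alpha+\beta+\frac{4H+2\tau}{Q}\Big)N.\tag{12}$$

Put $\mathcal U=\mathcal V\setminus\mathcal S$ and $P=G+G_{\cdot\mathcal U}(I-G_{\mathcal U\mathcal U})^{-1}G_{\mathcal U\cdot}$. The subgraph on $\mathcal U$ is acyclic, and the entries of $P$ sum the walks of positive length with no internal vertex in $\mathcal S$. Block inversion gives
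$$P_{\mathcal S\mathcal S}=I-T_{\mathcal S\mathcal S}^{-1},\qquad P_{\mathcal S\mathcal U}=T_{\mathcal S\mathcal S}^{-1}T_{\mathcal S\mathcal U},\qquad P_{\mathcal U\mathcal S}=T_{\mathcal U\mathcal S}T_{\mathcal S\mathcal S}^{-1},$$
$$I+P_{\mathcal U\mathcal U}=T_{\mathcal U\mathcal U}-T_{\mathcal U\mathcal S}T_{\mathcal S\mathcal S}^{-1}T_{\mathcal S\mathcal U}.$$
Hence the data determine $P_{\mathcal C\mathcal X}$.

Let $d=d_{\omega,n}$ belong to the target $i\to j$. Let $u=u(d)$ and $v=v(d)$ be the selected source $u_{a(\omega),n,\cdot}$ and the selected sink $v_{s(\omega),n+\omega,\cdot}$. All label vertices adjacent to $u$ or $v$ lie in $\mathcal S$. Therefore
$$P_{ju}=G_{jd}G_{du},\qquad P_{vi}=G_{vd}G_{di},\qquad P_{vu}=G_{vd}G_{du}\neq0.$$
The first two entries have a single term by the choice of $a(\omega)$ and $s(\omega)$. The third has a single term because $n$ and $n+\omega$ determine $\omega$, as $H\le N$. Summing over the vertices $d$ of this target gives
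$$G_{ji}=P_{ji}-\sum_d\frac{P_{j\,u(d)}\,P_{v(d)\,i}}{P_{v(d)\,u(d)}},$$
so the allocation is valid.

**The NO case.** Let $(\mathcal X,\mathcal C)$ be valid. We show that $|\mathcal C|\ge H(N-N/Q-1)$, for which we may assume $|\mathcal C|\le HN$.

Fix a copy $\omega$ of a target $i\to j$, and put $\mathcal O=\mathcal N_i^+\setminus\{j\}$. Take a minimum set $\mathcal D$ meeting all paths from $\mathcal O$ to $\mathcal C$, together with $|\mathcal D|$ disjoint such paths. Each of these paths contains exactly one vertex of $\mathcal D$, and $|\mathcal D|\le HN$.

By the dual of Lemma 1(a) and (1), $b_{\mathcal O\cup\{j\}\to\mathcal C}>|\mathcal D|$. So some path from $j$ to $\mathcal C$ avoids $\mathcal D$. Each $d_{\omega,n}$ lies in $\mathcal O$ and has an edge to $j$, and must therefore lie in $\mathcal D$.

Let $\Lambda$ contain the labels whose entire first group lies in $\mathcal D$. Then $|\Lambda|\le HN/(Hm)=Q\nu$.

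If $d_{\omega,n}$ is unmeasured, the chosen path through it continues to $j$ or to a sink $v=v_{s(\omega),n+\omega,\pi}$. The former happens for at most one $n$. In the latter case $v\in\mathcal C\setminus\mathcal D$. All label vertices feeding $v$ lie in $\mathcal O$, and hence in $\mathcal D$. Thus $\Lambda$ covers constraint $n+\omega$.

By (11), at most $N/Q+1$ of the $N$ vertices $d_{\omega,n}$ are unmeasured. Summing over $\omega$ proves the bound on $|\mathcal C|$. The dual argument, with the second groups of label vertices, gives the same bound on $|\mathcal X|$. Since $N\ge Q$,
$$\mathrm{OPT}\ge2H(1-2/Q)N.\tag{13}$$

Finally, choose the constant $Q$ so large that
$$(\rho(\mathcal F)-\varepsilon)\Big(\alpha+\beta+\frac{4H+2\tau}Q\Big)+\frac cQ<2H\Big(1-\frac2Q\Big).$$
By (12) and (13), an algorithm with the stated guarantee would distinguish the YES case from the NO case. ∎
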